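# A Short Convergence Proof for Federated Low-Rank Koopman Learning on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** IoT devices can learn a shared low-rank Koopman subspace without exchanging their sensor streams. FedKAD, due to Nguyen et al., does so by consensus ADMM on the Stiefel manifold, and its main theorem asserts convergence under partial client participation. However, that theorem is false as stated: two alternating clients violate it for every large penalty. This paper gives a short proof of a corrected theorem with all of the original conclusions. It covers the unchanged algorithm under full participation, and it covers partial participation once the duals are centered over all clients. The proof bounds the duals and then shows that each local update is almost a proximal step on the average loss. It needs no estimate of successive dual differences and drops two of the five original assumptions. Two others must be stated more strongly: as quadratic growth on the manifold, and as smoothness with bounded reduced operators.

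## I. Introduction

Anomaly detection in IoT systems calls for models that small devices can train together. In FedKAD [1], each client fits a private reduced Koopman operator, and the clients agree on an orthonormal basis through ADMM. The main result, [1, Theorem V.5], states that for a large penalty the augmented Lagrangian converges, while the successive differences and consensus residuals vanish. Stationarity of limit points is deduced from it in [1, Theorem V.7].

The main obstacle is the orthonormality constraint. The proof in [1] identifies each dual variable with a negative Riemannian gradient, but optimality on a manifold determines only the tangential part of a multiplier. Partial participation adds a second obstacle. The server averages over the active clients, and this does not minimize a Lagrangian that also contains the idle ones. These gaps cannot be filled without changing the statement.

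In this paper, we avoid tracking the augmented Lagrangian from round to round. The key idea is that, up to a constant and a second-order error, the dual term turns a client's own loss into the average loss of the federation. All clients therefore decrease one function, which contains no dual variable.

Our contributions are the following.

- We refute both theorems of [1] as printed, so no proof of the literal statements exists.
- We prove all of their conclusions for the original iteration under full participation, from any initial point. The same proof handles partial participation when the duals are centered as in FedDyn [2].
- We remove the lower bound on the Lagrangian (A3), the summability of the refitting perturbations (A5), and the requirement that local problems be solved to stationarity.

The corrected theorem falls short of the printed one in three respects. It reads strong convexity as growth on the manifold with modulus $\rho-O(1)$, where $\rho$ is the penalty. It assumes bounded reduced operators. Under partial participation, it changes the consensus and dual updates and requires an orthonormal start and a fixed error tolerance. Section VI shows that the convexity hypothesis and the partial-participation rule both need some change.

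## II. Background

### A. Nonconvex and Federated ADMM

The standard analysis bounds dual increments by primal increments and then proves descent of the augmented Lagrangian [3], [4]. Zhou and Li [5] treat inexact solves and idle clients in Euclidean space. FedKAD follows this proof pattern, with a server rule already used for federated PCA [6].

Our argument borrows several ideas. Correcting a local loss toward the average loss is the principle of SCAFFOLD [7] and FedDyn [2], and the latter also follows the global loss at the mean of the active clients. Summing errors over windows of rounds is standard for asynchronous methods [8]. Squaring the multiplier update is familiar from convex ADMM [9].

### B. Splitting Methods on Manifolds

Deng, Hu, and Wang [10] place the manifold constraint in the consensus block, which keeps the local block smooth. Si, Deng, and Huang [11] control normal components through a compatibility condition and a modified multiplier update. Lin, Yang, Chen, and Ma [12] allow two nonsmooth blocks, using subtransversality and weighted summation by parts. Both [11] and [12] require a finite Lipschitz regularizer, which excludes the indicator function of a consensus constraint. We use none of these results.

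### C. Taylor Expansion on the Stiefel Manifold

All norms and inner products are Frobenius. Write $\mathrm{St}=\{P\in\mathbb R^{D\times r}:P^\top P=I\}$ and
$$\nabla_{\mathrm{St}}h(P)=\nabla h(P)-PS,\qquad S=\operatorname{sym}(P^\top\nabla h(P)).$$
Suppose that $\nabla h$ is bounded by $M$ and $M$-Lipschitz on the convex hull of $\mathrm{St}$. Then $\nabla_{\mathrm{St}}h$ is $4M$-Lipschitz on $\mathrm{St}$, and for $P,W\in\mathrm{St}$,
$$|h(W)-h(P)|\le\|\nabla_{\mathrm{St}}h(P)\|\,\|W-P\|+M\|W-P\|^2.\tag{1}$$
This standard bound (cf. [13]) follows from Taylor's formula and the identity $\langle PS,W-P\rangle=-\frac12\langle S,(W-P)^\top(W-P)\rangle$.

## III. System Model and Problem Formulation

Client $i\in\{1,\dots,N\}$ holds snapshot matrices $X_i,Y_i$ and has the loss
$$f_i(P,Q)=\|Y_i-PQP^\top X_i\|^2 .$$
The goal is to minimize $\sum_i f_i(P_i,Q_i)$ subject to $P_i=Z$ and $P_i\in\mathrm{St}$. Let $\hat Q_i(P)$ minimize $f_i(P,\cdot)$, and let $f_i^\ell=f_i(\cdot,\hat Q_i(P_i^\ell))$ be the refitted loss in round $\ell$. The local objective and the augmented Lagrangian are
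$$\mathcal F_i^\ell(P)=f_i^\ell(P)+\langle\Lambda_i^\ell,P-Z^\ell\rangle+\frac\rho2\|P-Z^\ell\|^2,\qquad \mathcal L^\ell=\sum_{i=1}^N\mathcal F_i^\ell(P_i^\ell).$$

Initially $P_i^0\in\mathrm{St}$ and $\Lambda_i^0=0$. In round $\ell$, each client in a nonempty set $\mathcal S^\ell$ computes an approximate minimizer $P_i^{\ell+1}$ of $\mathcal F_i^\ell$ on $\mathrm{St}$. We call these matrices the *uploads* of round $\ell$. The method of [1] then sets
$$Z^{\ell+1}=\operatorname*{avg}_{i\in\mathcal S^\ell}\big(P_i^{\ell+1}+\Lambda_i^\ell/\rho\big),\qquad \Lambda_i^{\ell+1}=\Lambda_i^\ell+\rho(P_i^{\ell+1}-Z^{\ell+1})\quad(i\in\mathcal S^\ell).\tag{2}$$
Idle clients keep their variables.

## IV. Centered FedKAD Framework

We keep the primal update and give each client a stored matrix $\Gamma_i$, initially zero.

*1) Consensus update.* The server sets
$$Z^{\ell+1}=\operatorname*{avg}_{i\in\mathcal S^\ell}P_i^{\ell+1}.\tag{3}$$

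*2) Dual update.* Active clients set
$$\Gamma_i^{\ell+1}=\Lambda_i^\ell+\rho(P_i^{\ell+1}-Z^\ell),\tag{4}$$
and idle clients keep $P_i$ and $\Gamma_i$. For every client, $\Lambda_i^\ell=\Gamma_i^\ell-\bar\Gamma^\ell$, where $\bar\Gamma^\ell=\frac1N\sum_j\Gamma_j^\ell$. Hence $\sum_i\Lambda_i^\ell=0$ and
$$\bar\Gamma^{\ell+1}=(1-p_\ell)\bar\Gamma^\ell+p_\ell\,\rho\,(Z^{\ell+1}-Z^\ell),\qquad p_\ell=|\mathcal S^\ell|/N\ge1/N.\tag{5}$$

When every client is active in every round, (5) gives $\bar\Gamma^{\ell+1}=\rho(Z^{\ell+1}-Z^\ell)$, so **(3)–(4) coincide with (2)**. This is the case displayed in [1, Algorithm 1]. In general, (3)–(4) are the FedDyn updates [2] with a constrained local problem. They need no extra communication, since the server can maintain (5) and broadcast the single matrix $Z^\ell+\bar\Gamma^\ell/\rho$.

## V. Convergence Analysis

**Assumptions.** We keep the labels of [1].

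- **A1:** The operators $\hat Q_i(P_i^\ell)$ are bounded, and
$$\|\nabla_{\mathrm{St}}f_i^{\ell+1}(P_i^{\ell+1})-\nabla_{\mathrm{St}}f_i^\ell(P_i^\ell)\|\le L_i\|P_i^{\ell+1}-P_i^\ell\|.$$
- **A2:** There is $\kappa\ge0$ such that, for $i\in\mathcal S^\ell$, a minimizer $\hat P_i^\ell$ of $\mathcal F_i^\ell$ on $\mathrm{St}$ satisfies
$$\mathcal F_i^\ell(W)\ge\mathcal F_i^\ell(\hat P_i^\ell)+\frac\mu2\|W-\hat P_i^\ell\|^2\quad(W\in\mathrm{St}),\qquad\mu=\rho-\kappa.$$
- **A4:** The errors $\varepsilon_\ell=\sum_{i\in\mathcal S^\ell}[\mathcal F_i^\ell(P_i^{\ell+1})-\mathcal F_i^\ell(\hat P_i^\ell)]$ are summable.

Throughout this section, the iterates follow (3)–(4) in one of two settings.

- **Full participation:** All clients are always active and $Z^0$ is arbitrary. We put $T=1$.
- **Partial participation:** Each client is active at least once in any $T$ consecutive rounds, $Z^0\in\mathrm{St}$, and $\varepsilon_\ell\le\bar\varepsilon$.

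The constants in A1, together with $\kappa$, $T$, and $\bar\varepsilon$, are fixed before $\rho$ is chosen. The letters $C,c$ denote positive constants depending only on these quantities and the data. We always take $\rho\ge\max\{1,2\kappa\}$. The losses are polynomials, so A1 bounds $f_i^\ell$ and its first two derivatives by $C$ on the convex hull of $\mathrm{St}$.

*Remark 1.* A1 is automatic when each $X_i$ has full row rank, because $\hat Q_i$ is then smooth on $\mathrm{St}$. It is also automatic for ridge refits, which the proof covers by adding $\lambda\|Q\|^2$ to $f_i$.

*Remark 2.* Growth on $\mathrm{St}$ is the form in which [1] applies strong convexity, in its bound on Term A. The value $\rho-\kappa$ is the usual modulus of a smooth loss plus the penalty. As in [1], A2 and A4 are hypotheses on the run. A2 holds whenever the multiplier $\hat\Gamma=\Lambda_i^\ell+\rho(\hat P_i^\ell-Z^\ell)$ is bounded independently of $\rho$ and $\ell$. Indeed, (1) applied to $f_i^\ell+\langle\hat\Gamma,\cdot\rangle$ at its stationary point $\hat P_i^\ell$ gives the modulus $\rho-2(C+\|\hat\Gamma\|)$.

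The proof has two steps. We first show that the duals are $O(\sqrt\rho)$. We then show that a dual-free potential gains a term of order $\rho$ in each round, against errors of order $\sqrt\rho$. Both steps use the following consequence of A2:
$$\|P_i^{\ell+1}-\hat P_i^\ell\|\le2\sqrt{\varepsilon_\ell/\rho}\qquad(i\in\mathcal S^\ell).\tag{6}$$

### A. Bound on the Dual Variables

**Lemma 1.** *Under A1, A2, and A4, if $\rho$ is large enough, then $\|\Gamma_i^\ell\|\le C\sqrt\rho$ for every $i$ and all large $\ell$.*

*Proof.* Under full participation, consider only rounds $\ell\ge1$ so late that $\varepsilon_\ell\le1$. Fix $i\in\mathcal S^\ell$ and write $P=P_i^{\ell+1}$ and $\Gamma=\Gamma_i^{\ell+1}$. Since $\mathrm{St}$ is bounded, A2 and (6) give
$$\mathcal F_i^\ell(W)-\mathcal F_i^\ell(P)\ge\frac\mu2\|W-\hat P_i^\ell\|^2-\varepsilon_\ell\ge\frac\rho2\|W-P\|^2-C\sqrt\rho\qquad(W\in\mathrm{St}).$$
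By (4), the left side equals $f_i^\ell(W)-f_i^\ell(P)+\langle\Gamma,W-P\rangle+\frac\rho2\|W-P\|^2$. Thus $\langle\Gamma,P-W\rangle\le C\sqrt\rho$. Let $-W$ be an orthonormal polar factor of $\Gamma$. Then $\langle\Gamma,-W\rangle$ is the sum of the singular values of $\Gamma$, so
$$\|\Gamma_i^{\ell+1}\|+\langle\Gamma_i^{\ell+1},P_i^{\ell+1}\rangle\le C\sqrt\rho.\tag{7}$$

**Full participation.** Put $y_\ell=(\sum_i\|\Gamma_i^\ell\|^2)^{1/2}$. Write (4) as $\Gamma_i^{\ell+1}-\rho P_i^{\ell+1}=\Lambda_i^\ell-\rho Z^\ell$, take squared norms, and sum over $i$. We have $\sum_i\Lambda_i^\ell=0$, $\sum_i\|\Lambda_i^\ell\|^2\le y_\ell^2$, and $\|Z^\ell\|^2\le r=\|P_i^{\ell+1}\|^2$. With (7), this yields
$$y_{\ell+1}^2\le y_\ell^2+2\rho\sum_i\langle\Gamma_i^{\ell+1},P_i^{\ell+1}\rangle\le y_\ell^2+2\rho\,(c\sqrt\rho-y_{\ell+1}).$$
If $y_{\ell+1}>2c\sqrt\rho$, then $y_{\ell+1}^2\le y_\ell^2-2c\rho^{3/2}$. Hence $y_\ell$ enters $[0,2c\sqrt\rho]$ after finitely many rounds and stays there.

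**Partial participation.** Fix $n$, and put $U_n=\max_{\ell\le n}\max_j\|\Gamma_j^\ell\|$ and $t=3U_n/\rho$. For $\ell<n$, (4) shows that every upload of round $\ell$ lies within $t$ of $Z^\ell$. So $\|Z^{\ell+1}-Z^\ell\|\le t$ and
$$2\langle Z^{\ell+1}-Z^\ell,Z^{\ell+1}\rangle\ge\|Z^{\ell+1}\|^2-r=-\operatorname*{avg}_{i\in\mathcal S^\ell}\|P_i^{\ell+1}-Z^{\ell+1}\|^2\ge-t^2.$$
Then (5) gives
$$\langle\bar\Gamma^{\ell+1},Z^{\ell+1}\rangle\ge(1-p_\ell)\langle\bar\Gamma^\ell,Z^\ell\rangle-U_nt-\rho t^2/2.$$
Since $\bar\Gamma^0=0$ and $p_\ell\ge1/N$, it follows that $\langle\bar\Gamma^n,Z^n\rangle\ge-CU_n^2/\rho$.

A client that has not yet been active has $\Gamma_j^n=0$. Every other client satisfies (7) for its stored pair, and $\|P_j^n-Z^n\|\le(T+1)t$. Summing over clients,
$$\sum_j\|\Gamma_j^n\|\le C\sqrt\rho-N\langle\bar\Gamma^n,Z^n\rangle+N(T+1)U_nt.$$
As $U_n$ is nondecreasing, we obtain
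$$U_n\le c\,(\sqrt\rho+U_n^2/\rho)\qquad\text{for all }n.\tag{8}$$

It remains to exclude a jump to the large solutions of (8). Choose $W\in\mathrm{St}$ within $2t$ of $Z^n$, namely an upload of round $n-1$, or $Z^0$ if $n=0$. Up to a constant, $\mathcal F_i^n(P)=f_i^n(P)+\|\Lambda_i^n+\rho(P-Z^n)\|^2/(2\rho)$. Comparing $P_i^{n+1}$ with $W$, and enlarging $c$, gives $U_{n+1}\le8U_n+c\sqrt\rho$.

Thus $U_n\le2c\sqrt\rho$ implies $U_{n+1}\le17c\sqrt\rho$. For large $\rho$, (8) improves this to $U_{n+1}\le c\sqrt\rho+289c^3\le2c\sqrt\rho$. Induction from $U_0=0$ finishes the proof. ∎

### B. Bound for a Dual-Free Potential

Define the proximal objective of the average loss, and its mean over the latest uploads:
$$H^\ell(P)=\frac1N\sum_jf_j^\ell(P)+\frac\rho2\|P-Z^\ell\|^2,\qquad\Psi^\ell=\operatorname*{avg}_{k\in\mathcal S^{\ell-1}}H^\ell(P_k^\ell)\ge0.$$
With $h_j^\ell=f_j^\ell+\langle\Gamma_j^\ell,\cdot\rangle$, the centering of the duals gives the identity
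$$\mathcal F_i^\ell=H^\ell+\Big(h_i^\ell-\frac1N\sum_jh_j^\ell\Big)+\text{const}.\tag{9}$$
We will show that each $h_j^\ell$ is almost constant on the recent uploads. Movement is measured by
$$b_\ell=\max_{i\in\mathcal S^\ell,\;k\in\mathcal S^{\ell-1}}\|P_i^{\ell+1}-P_k^\ell\|,\qquad E_\ell=\sum_{s=\ell-2T}^{\ell}(b_s^2+\varepsilon_s).$$

**Lemma 2.** *Under the conditions of Lemma 1, for every $j$ and all large $\ell$,*
$$\|\nabla_{\mathrm{St}}h_j^\ell(P_j^\ell)\|\le C\sqrt{\rho E_\ell},\tag{10}$$
$$\Psi^{\ell+1}\le\Psi^\ell-\frac{\rho}{8N^2}\,b_\ell^2+C\sqrt\rho\,E_\ell.\tag{11}$$

*Proof.* Call the uploads of rounds $\ell-2T,\dots,\ell$ *recent*. By the triangle inequality, any two are within $C\sqrt{E_\ell}$ of each other. They include $P_j^s$ for every $j$ and $\ell-T\le s\le\ell+1$.

**Bounding the refit.** For $\ell-T\le s\le\ell$, let $q_j^s=f_j^{s+1}-f_j^s$. Optimality of the refit gives $q_j^s(P_j^{s+1})\le0$. A1 and the Lipschitz continuity of $\nabla_{\mathrm{St}}f_j^s$ give
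$$\|\nabla_{\mathrm{St}}q_j^s(P_j^{s+1})\|\le C\|P_j^{s+1}-P_j^s\|\le C\sqrt{E_\ell}.\tag{12}$$
By (1), $q_j^s(W)\le CE_\ell$ for every recent $W$.

**Bounding the correction.** Let $s<\ell$ be the last round in which client $j$ was active. Then $P_j^\ell=P_j^{s+1}$, and (4) gives
$$\nabla h_j^\ell(P_j^\ell)=\nabla\mathcal F_j^s(P_j^{s+1})+\nabla q_j^s(P_j^{s+1}).$$
The field $\nabla_{\mathrm{St}}\mathcal F_j^s$ vanishes at $\hat P_j^s$ and is $C\rho$-Lipschitz by Lemma 1. Hence (6) and (12) prove (10). Lemma 1 also lets us apply (1) to $h_j^\ell$ with $M=C\sqrt\rho$, so
$$|h_j^\ell(W)-h_j^\ell(P_j^\ell)|\le C\sqrt\rho\,E_\ell\qquad\text{for every recent }W.\tag{13}$$

**Descent.** Let $P=P_i^{\ell+1}$ and $W=P_k^\ell$, with $i\in\mathcal S^\ell$ and $k\in\mathcal S^{\ell-1}$. Applying A2 at both points, with $\mu\ge\rho/2$, gives
$$\frac\rho8\|P-W\|^2\le\frac\mu2\big(\|W-\hat P_i^\ell\|^2+\|P-\hat P_i^\ell\|^2\big)\le\mathcal F_i^\ell(W)-\mathcal F_i^\ell(P)+2\varepsilon_\ell.$$
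By (9) and (13), the right side is at most $H^\ell(W)-H^\ell(P)+C\sqrt\rho\,E_\ell$. Averaging over the at most $N^2$ pairs $(i,k)$,
$$\operatorname*{avg}_{i\in\mathcal S^\ell}H^\ell(P_i^{\ell+1})\le\Psi^\ell-\frac\rho{8N^2}b_\ell^2+C\sqrt\rho\,E_\ell.$$
Finally, replace $H^\ell$ by $H^{\ell+1}$ on the left. The quadratic part does not increase, because $Z^{\ell+1}$ is the centroid of these uploads. The refit adds at most $CE_\ell$. This proves (11). ∎

### C. Convergence of the Augmented Lagrangian

**Theorem 3.** *Assume A1, A2, and A4, in either participation setting. If $\rho$ is large enough, then $\mathcal L^\ell$ has a finite limit and, for every $i$,*
$$\sum_\ell\Big(\|Z^{\ell+1}-Z^\ell\|^2+\|P_i^{\ell+1}-P_i^\ell\|^2+\|P_i^{\ell+1}-Z^{\ell+1}\|^2\Big)<\infty.$$
*In particular, all three differences tend to zero.*

*Proof.* Sum (11) from a large fixed round up to round $n$. Each $b_s^2$ occurs in at most $2T+1$ of the $E_\ell$. Choose $\rho$ so that $C(2T+1)\sqrt\rho\le\rho/(16N^2)$. Since $\Psi^{n+1}\ge0$ and $\sum\varepsilon_\ell<\infty$, letting $n\to\infty$ gives $\sum b_\ell^2<\infty$. Therefore $\sum E_\ell<\infty$.

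The matrices $P_i^\ell,P_i^{\ell+1},Z^\ell,Z^{\ell+1}$ lie in the convex hull of the recent uploads. Each of the three differences is thus at most $C\sqrt{E_\ell}$, which proves the displayed claim.

By (11), the nonnegative sequence $\Psi^\ell$ has summable increases, so it converges. The duals are bounded, the losses are uniformly Lipschitz, and $P_i^\ell-Z^\ell\to0$. Hence $\mathcal L^\ell-N\Psi^\ell\to0$. ∎

### D. Convergence to a Stationary Point

**Theorem 4.** *Under the conditions of Theorem 3, the sequence $(\{P_i^\ell,\hat Q_i(P_i^\ell),\Lambda_i^\ell\},Z^\ell)$ is bounded. Each limit point satisfies, for every $i$,*
$$P_i^\star=Z^\star,\qquad\nabla_{\mathrm{St}}\big[f_i(\cdot,Q_i^\star)+\langle\Lambda_i^\star,\cdot-Z^\star\rangle\big](P_i^\star)=0,\qquad Q_i^\star\in\arg\min_Qf_i(P_i^\star,Q).$$
*When the inverse exists, $Q_i^\star=P_i^{\star\top}Y_iX_i^\top P_i^\star\,(P_i^{\star\top}X_iX_i^\top P_i^\star)^{-1}$.*

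*Proof.* Boundedness follows from A1, Lemma 1, and compactness of $\mathrm{St}$. Theorem 3 gives $P_i^\star=Z^\star$. Since $Z^{\ell+1}-Z^\ell\to0$ and $p_\ell\ge1/N$, (5) gives $\bar\Gamma^\ell\to0$, that is, $\Gamma_i^\ell-\Lambda_i^\ell\to0$. The gradient condition is then the limit of (10). For each $Q$, the inequality $f_i(P_i^\ell,\hat Q_i(P_i^\ell))\le f_i(P_i^\ell,Q)$ also passes to the limit. The formula for $Q_i^\star$ is the solution of the normal equations. ∎

*Remark 3.* Because $\sum_i\Lambda_i^\star=0$, adding the gradient conditions shows that $Z^\star$ is stationary on $\mathrm{St}$ for the global loss $\sum_if_i(\cdot,Q_i^\star)$.

## VI. Counterexamples to the Original Statement

Besides its versions of A1, A2, and A4, [1] assumes that $\mathcal L^\ell$ is bounded below (A3) and that the changes in loss caused by refitting are summable (A5). Its condition on the penalty is $\rho\mu\ge2L_i^2$.

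Both examples use the original rule (2) with $N=D=2$, $r=1$, and any sufficiently large $\rho$. The data are $X_i=Y_i=x_i$ for unit vectors $x_i$, as for a constant stream. We will always have $x_i^\top P_i^\ell\ne0$, so every refit equals $1$. The loss on the circle is then $\sin^2\alpha$, where $\alpha$ is the angle from $x_i$.

Thus A1 and A5 hold, and A3 holds because the duals will be bounded. Each $\mathcal F_i^\ell$ is also strongly convex on the unit disc, in the Euclidean sense, with modulus $\rho-C$.

If the proximal center $V=Z^\ell-\Lambda_i^\ell/\rho$ is a unit vector, comparison with $V$ gives $\frac\rho2\|\hat P_i^\ell-V\|^2\le C\|\hat P_i^\ell-V\|$, so
$$\rho\,\|\hat P_i^\ell-V\|\le C.\tag{14}$$
By Remark 2, our A2 holds in any such round with an absolute constant $\kappa$.

### A. Partial Participation

Let $x_1$ and $x_2$ make an angle of $\pi/4$, and start from $Z^0=P_1^0=P_2^0=x_1$. The clients take turns and solve their problems exactly. With one active client, (2) keeps every dual at zero and sets $Z^{\ell+1}=P_i^{\ell+1}$. All centers are unit vectors, so A1–A5 hold, and each client is active once in every two rounds.

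Measure angles from the active $x_i$ toward the other data vector. Let $\theta$ and $\alpha$ be the angles of $Z^\ell$ and $Z^{\ell+1}$. Optimality and (14) give
$$\sin2\alpha=\rho\sin(\theta-\alpha),\qquad|\theta-\alpha|<\pi/4.$$
If $\theta\in[0,\pi/4]$, comparing signs forces $\alpha\in[0,\theta]$. The iterates therefore stay on the short arc between $x_1$ and $x_2$.

Suppose that $Z^{\ell+1}-Z^\ell\to0$. Then $\sin2\alpha\to0$, and so $\alpha\to0$. The iterates would approach $x_1$ and $x_2$ alternately, a contradiction.

Since the idle client holds $Z^\ell$, the consensus residuals do not vanish either, and some limit point has $P_1^\star\ne P_2^\star$. This refutes [1, Theorems V.5 and V.7]. The mechanism is the classical cycling of incremental methods with a constant step [14].

### B. Full Participation with a Smaller Modulus

Let $x_1=x_2=Z^0=P_1^0=P_2^0=e$, where $e=(1,0)^\top$. In round $0$, let the two clients upload $(\pm\frac12,\frac{\sqrt3}2)^\top$, and in round $1$ let them upload $\mp e$. A4 permits these two inexact rounds, and in both of them the centers are unit vectors. At $\ell=2$,
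$$Z^\ell=0,\qquad P_1^\ell=-P_2^\ell\in\{e,-e\},\qquad\Lambda_i^\ell=\tfrac\rho2P_i^\ell.\tag{15}$$

In any such state, $\mathcal F_i^\ell(W)=f_i^\ell(W)+\frac\rho4\|W+P_i^\ell\|^2+\text{const}$ on the circle. Both terms are minimized at $-P_i^\ell$. An exact round therefore reverses both signs and reproduces (15), so the consensus residual stays equal to $1$.

Quadratic growth holds in every round with $\mu=\rho/2$, and $\rho\mu\ge2L_i^2$. Hence neither Euclidean strong convexity nor growth under the penalty condition of [1] can replace A2 in Theorem 3.

## VII. Conclusion

The convergence theorem of FedKAD fails as printed, but its conclusions hold under A1, A2, and A4 as stated here. Full participation needs no change to the algorithm, and partial participation needs centered duals. The proof consists of a dual bound and one descent inequality for the average loss. We leave open the moduli between $\rho/2$ and $\rho-O(1)$, and conditions on the data and the inner solver that guarantee A2 and A4.
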